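# Variance Instability of Rate-Optimal Orthogonal Series Estimators

Claude

*Autonomous unpublished manuscript*

Kernel regression estimators attain the minimax rate and have a variance that changes smoothly with the sample size. We show that no orthogonal series estimator with nonrandom, nondecreasing truncation does both. The design is $d$-dimensional, with a density bounded away from zero and infinity. Suppose that the estimator attains the minimax rate for pointwise mean squared error over a Hölder ball of order $\beta$, uniformly in location. Then at almost every point its asymptotic variance jumps infinitely often between consecutive sample sizes, by a factor that does not tend to one. For $\beta\ne d$, keeping the relative jumps below $\delta$ costs a factor of order $\{\log(1/\delta)\}^{2\min(\beta,d)/(2\beta+d)}$ in risk along a subsequence. This order is exact for uniform design and periodic functions. If $\beta>1$ and the rate-optimal spaces have bounded overlap, as splines and compactly supported wavelets do, then no normalization common to all locations stabilizes the variance on a set of positive measure. Both conditions are sharp, and we construct smooth wavelets whose variance function is constant.

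KEY WORDS: Christoffel function; Lebesgue constant; Minimax rate; Nonparametric regression; Sieve; Wavelet.

## 1. INTRODUCTION

Series estimators built from splines or wavelets achieve the same rates of convergence as kernel smoothers, but their distribution theory looks different. The variance of a kernel estimator is asymptotically a constant times a power of the sample size. The general limit theorems for series estimators instead divide by a standard error whose limit is left unspecified (Belloni, Chernozhukov, Chetverikov, and Kato 2015; Cattaneo, Farrell, and Feng 2020; Huang 2003; Newey 1997). This article shows that the difference is forced by rate optimality.

We work with the regression model
$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are iid with density $f$ on $[0,1)^d$, where $0<f_0\le f\le f_1<\infty$. The errors are iid and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

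A *sieve* is a nonrandom sequence $U_1\subset U_2\subset\cdots$ of finite-dimensional spaces of bounded Borel functions, with repetitions allowed. Thus $U_n$ is spanned by the terms of an orthogonal series retained at sample size $n$. Let $E_n(t,s)$ be the kernel of the orthogonal projection $E_n$ onto $U_n$ in $L^2(f)$. The two usual estimators are the least squares fit $\hat r_n$ from $U_n$ and, when $f$ is known,
$$\tilde r_n(t)=n^{-1}\sum_{i=1}^nY_iE_n(t,X_i).$$
Their variability is governed by the *variance function* $v_n(t)=E_n(t,t)$.

Antoniadis, Grégoire, and McKeague (1994) identified two peculiar features of wavelet estimators. The first is that they are tuned by an integer resolution level $m$, so that the variance changes in large steps. The second is that division by $2^m$ does not make the variance converge. There remains a factor $w^2(2^mt)$, where
$$w^2(x)=\sum_{k\in\mathbb Z}\varphi^2(x-k)\tag{1}$$
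and $\varphi$ is the scaling function. They described this instability as fundamental and attributed it to the lack of translation invariance.

We ask whether some other series could avoid these features without losing the optimal rate. The first feature turns out to be shared by every rate-optimal sieve, and we find the price of reducing it. The second is shared by every rate-optimal sieve of bounded overlap when the smoothness exceeds one. It can be removed, without translation invariance, by letting the overlap grow arbitrarily slowly. The negative results assume no lattice structure, self-similarity, or smoothness of the basis.

Later work on (1) has concentrated on its maxima for particular bases, with a view to confidence bands (Bull 2013; Giné, Güntürk, and Madych 2011; Giné and Nickl 2010). Chernozhukov, Chetverikov, and Kato (2014) constructed bands without using a limit law. Hall and Nason (1997) obtained finer tuning from noninteger resolution levels, whose spaces are not nested.

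The closest mathematical antecedents are the theorems of Olevskii (1967) and Bochkarev (1975) on logarithmic growth of the Lebesgue functions of uniformly bounded orthonormal systems (see also Kashin 1978, Krantsberg 1974, and Kwapień and Szarek 1979). We borrow Bochkarev's summation over dyadic block lengths. Two further difficulties arise here. A risk bound controls $E_n$ only on smooth functions, and the compression of $E_n$ to such functions is no longer a projection. Also, the variance may grow at different times at different locations. Theorem A.1 deals with both.

Section 2 fixes the notation. The results are stated in Section 3, and their assumptions are discussed in Section 4. Section 5 contains the proofs, which rest on two general results established in the Appendix.

## 2. SOME BACKGROUND ON SERIES ESTIMATORS

Fix $\beta>0$, and let $\beta_0$ be the largest integer strictly below $\beta$. The Hölder norm of a function is the sum of the sup norms of its derivatives of order at most $\beta_0$ and the $(\beta-\beta_0)$-Hölder seminorms of those of order $\beta_0$. Let $\mathcal H$ be the unit ball of functions that are 1-periodic in each variable. Our negative results hold a fortiori for the larger nonperiodic ball.

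For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\beta,d,f_0,f_1$. Put
$$b_n=\sup_{r\in\mathcal H}\|E_nr-r\|_\infty,\qquad R_n=b_n^2+n^{-1}\|v_n\|_\infty .$$
For $r\in\mathcal H$, the estimator $\tilde r_n(t)$ has mean $E_nr(t)$ and variance between $\sigma^2v_n(t)/n$ and $(\sigma^2+1)v_n(t)/n$. Hence $R_n$ equals $\sup_{r,t}\mathbb E\{\tilde r_n(t)-r(t)\}^2$ up to factors depending only on $\sigma$. The minimax rate for this risk is $\rho_n=h_n^{2\beta}$, where $h_n=n^{-1/(2\beta+d)}$ (Stone 1980).

**Definition 2.1.** A sieve is *rate optimal* if $R_n=O(\rho_n)$.

For such a sieve, $\sigma^2v_n(t)/n$ is the asymptotic variance of $\hat r_n(t)$ given the design; see Corollary 3.5.

**Definition 2.2.** The *overlap* $D_n$ is the largest dimension of the restriction of $U_n$ to a cube of side $h_n$.

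The overlap is bounded for splines and finite elements of fixed degree on quasi-uniform meshes of width comparable to $h_n$. The same is true of compactly supported wavelets and multiwavelets at that resolution.

If $(\phi_i)$ is an orthonormal basis of $U_n$, then $v_n=\sum\phi_i^2$. So $v_n(t)$ is nondecreasing in $n$, and $\dim U_n=\int v_nf$. Moreover, for sufficiently small $b>0$,
$$b_n\le b\quad\Longrightarrow\quad v_n(t)\ge cb^{-d/\beta}\ \text{ for all }t.\tag{2}$$
To see this, take a bump $g\in\mathcal H$ centered at $t$, with height $2b$ and width $Cb^{1/\beta}$, and use $b\le|E_ng(t)|\le v_n(t)^{1/2}\|g\|$.

## 3. NONPARAMETRIC REGRESSION

Our first result applies to every orthogonal series, for all $\beta>0$ and $d\ge1$.

**Theorem 3.1.** If the sieve is rate optimal, then
$$\limsup_{n\to\infty}\frac{v_{n+1}(t)}{v_n(t)}>1\qquad\text{for almost every }t.$$

In particular, an expansion $v_n(t)/n\sim c(t)\rho_n$ with $c(t)>0$, of the kind familiar for kernel estimators, can hold only on a null set.

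### 3.1 The Price of a Steady Variance

Let $(\delta_n)$ be a nonincreasing sequence such that, for some $a<d/(2\beta+d)$ and all large $n$,
$$n^{-a}\le\delta_n\le\delta_*,\qquad \delta_{n^2}\ge\delta_n^2.\tag{3}$$
Here $\delta_*>0$ is a small constant depending only on $\beta,d,f_0,f_1$. Examples are small constants, $1/\log n$, and $n^{-a}$. Call a sieve *$(\delta_n)$-steady* if $v_{n+1}\le(1+\delta_n)v_n$ everywhere for all large $n$. Put
$$\ell_n=\log(1/\delta_n),\qquad \kappa=\frac{2\min(\beta,d)}{2\beta+d}.$$

**Theorem 3.2.** Assume (3).

a. If $\beta\ne d$, every $(\delta_n)$-steady sieve satisfies
$$\limsup_{n\to\infty}\frac{R_n}{\rho_n\ell_n^\kappa}\ge c.$$
If $\beta=d$, this holds with $\ell_n/\log\ell_n$ in place of $\ell_n$.

b. If $f\equiv1$, then for every $\beta$ there is a $(\delta_n)$-steady sieve with $R_n\le C\rho_n\ell_n^\kappa$ for all large $n$.

For example, take $d=1$, $f\equiv1$, and $\delta_n=n^{-a}$. The Fourier series with $m$ terms has maximal bias of exact order $m^{-\beta}\log m$ (Zygmund 1959). With optimal truncation it is steady and has risk of order $\rho_n(\log n)^{2/(2\beta+1)}$.

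For $\beta>1$, no steady series has a better rate. For $\beta<1$, the best steady rate is $(\log n/n)^{2\beta/(2\beta+1)}$, which improves on the Fourier series. It is attained by mixing wavelets with high-frequency regressors that carry almost no signal.

### 3.2 Local Estimators

Theorem 3.1 leaves open the possibility that the jumps occur everywhere at once and can be absorbed by a normalization such as $2^{md}$ or $\dim U_n$. This happens for the Haar system. With bounded overlap, it cannot happen at any higher order of accuracy.

**Theorem 3.3.** Let $\beta>1$. If the sieve is rate optimal and $\sup_nD_n<\infty$, then there is $\gamma>1$ such that, for every positive sequence $(a_n)$,
$$\limsup_{n\to\infty}a_nv_n(t)\ge\gamma\liminf_{n\to\infty}a_nv_n(t)\qquad\text{for almost every }t.$$
In particular, $a_nv_n(t)$ has a finite positive limit only on a null set.

### 3.3 Wavelets With Constant Variance

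For $\beta\le1$ and $f\equiv1$, the Haar sieve is rate optimal, has bounded overlap, and has $v_n\equiv\dim U_n$. So the condition on $\beta$ in Theorem 3.3 is sharp. The next result shows that the condition on the overlap is sharp too.

**Theorem 3.4.** a. There is a multiresolution analysis whose orthonormal scaling function is real, even, and of Schwartz class, and has $w^2\equiv1$.

b. Let $f\equiv1$, $\beta>0$, and $\bar D_n\to\infty$. There is a rate-optimal sieve with $D_n\le\bar D_n$ for all large $n$ and $v_n/\dim U_n\to1$ uniformly.

### 3.4 Limit Distributions

Set $\hat r_n=0$ when the least squares fit is not unique, and write
$$Z_n(t)=\hat r_n(t)-\mathbb E\{\hat r_n(t)\mid X_1,\dots,X_n\}.$$
Part a of the following result is standard and is included for completeness.

**Corollary 3.5.** Let the sieve be rate optimal.

a. For every $t$, $\{n/v_n(t)\}^{1/2}Z_n(t)$ converges in distribution to $N(0,\sigma^2)$.

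b. For almost every $t$, no positive sequence with $c_{n+1}/c_n\to1$ gives $c_nZ_n(t)$ a nondegenerate limit distribution.

c. If $\beta>1$ and the overlap is bounded, then for any given positive sequence $(c_n)$, such a limit exists only for a null set of $t$.

## 4. DISCUSSION

Corollary 3.5 shows that standardizing by the actual standard error remains valid. It also shows that this standard error cannot be replaced by a power of $n$ times a function of $t$.

The assumptions of Theorem 3.1 indicate what must be given up to obtain a kernel-type variance formula. Take $d=1$, $f\equiv1$, and $\beta\le1$. Histograms with $\lfloor1/h_n\rfloor$ equal bins have the optimal rate and such a formula, but their spaces are not nested. Smoothly tapered Fourier series have both properties, but they are not projections. The spans of the indicators of $[t,t+h_i]$, $i\le n$, have both properties at the single point $t$, but not uniformly.

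The results concern nonrandom truncation and do not cover thresholding or data-driven truncation. At $\beta=d$ the two bounds in Theorem 3.2 differ by a power of $\log\ell_n$, and we have not closed this gap.

## 5. PROOFS

### 5.1 Proof of Theorem 3.1

Put $\Psi(L)=L^{1/\kappa}$ if $\beta\ne d$, and $\Psi(L)=L^{1/\kappa}\log(2L)$ if $\beta=d$.

**Lemma 5.1.** There is a constant $C_0$ with the following property. Let $L\ge1$, let $m,p\ge1$ be integers, and suppose that $R_n\le L\rho_n$ throughout the window $m\le n\le(2L)^{C_0}m$. Let $\eta$ be the largest power of $1/2$ with $f_1L\eta^d\le h_m^d/4$. Call a dyadic cube $J$ of side $\eta$ *quiet* if
$$\int_J(v_{n+1}-v_n)f\le4^{-p}$$
whenever $n$ and $n+1$ lie in the window. Then the quiet cubes have total volume at most $C\Psi(L)/p$.

*Proof.* In the window we have $b_n\le L^{1/2}h_n^\beta$ and $v_n\le Lh_n^{-d}$. In particular,
$$f_1\eta^dv_m\le\tfrac14,\qquad f_1\eta^dv_n\le(2L)^{C_0}.\tag{4}$$

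Fix a nonzero smooth function supported inside the unit cube. Let $g_k$ be its rescaled copy on the $k$th dyadic cube $J_k$ of side $\eta$, normalized by $\|g_k\|=1$. The supports are disjoint, so $c\eta^{\beta+d/2}\sum_l\pm g_l\in\mathcal H$ for every choice of signs. Also $\int|g_k|f\le C\eta^{d/2}$. Choosing the signs separately for each $k$ and $n$ gives
$$\sum_l|\langle g_l-E_ng_l,g_k\rangle|\le Cb_n\eta^{-\beta}.\tag{5}$$

Put $\Lambda=L^{(2\beta+d)/(2d)}$, $z=2^{1/(2\beta+d)}$, and $n_i=2^im$. Since $\eta\asymp L^{-1/d}h_m$, the right side of (5) is at most $C_1\Lambda z^{-i\beta}$ for $n\ge n_i$ in the window. Likewise $\dim U_{n_i}\le Cz^{id}\eta^{-d}$ there. Let $I$ be the least positive integer with $C_1\Lambda z^{-I\beta}\le1/4$. Then $z^{I\beta}\le C\Lambda$, so we can fix $C_0$ such that $n_I$ lies in the window.

By (5), $\langle E_{n_I}g_k,g_k\rangle\ge3/4$. For any finite-rank orthogonal projection $P$, the Cauchy–Schwarz inequality gives
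$$\langle Pg_k,g_k\rangle\le\int_{J_k}P(t,t)f(t)\,dt.$$
Hence $\langle E_mg_k,g_k\rangle\le1/4$. On quiet cubes we also get $\langle(E_{n+1}-E_n)g_k,g_k\rangle\le4^{-p}$.

Let $N$ be the number of quiet cubes. For each $0\le i<I$, apply Theorem A.1 to their bumps and to the projections $E_n-E_{n_i}$, $n_i\le n\le n_{i+1}$. By (5) we may take $\lambda=2C_1\Lambda z^{-i\beta}$. Summing over $i$ gives
$$\frac N2\le I2^{-p}N+\frac{C\Lambda}{p\eta^d}\sum_{i<I}z^{i(d-\beta)}.$$
Both $I$ and $\Lambda\sum_{i<I}z^{i(d-\beta)}$ are at most $C\Psi(L)$. Since $N\eta^d\le1$ and $2^{-p}\le1/p$, the lemma follows. ∎

Now fix $L\ge1$ with $R_n\le L\rho_n$ for all $n$, and suppose that the theorem fails. By Egorov's theorem, $v_{n+1}/v_n\to1$ uniformly on a set $G$ of positive Lebesgue measure $|G|$.

Fix $p$, put $\theta=4^{-p-1}(2L)^{-C_0}$, and let $m\to\infty$. By the Lebesgue density theorem, the cubes with $|J\setminus G|\le\theta|J|$ have total volume at least $|G|-o(1)$. By (4), each of them satisfies
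$$\int_J(v_{n+1}-v_n)f\le(2L)^{C_0}\{\theta+o(1)\},$$
uniformly in the cube and in the window. These cubes are therefore quiet for large $m$. Thus $|G|\le C\Psi(L)/p$ for every $p$, a contradiction. ∎

### 5.2 Proof of Theorem 3.2a

Write $\ell_n'=\ell_n$ if $\beta\ne d$, and $\ell_n'=\ell_n/\log\ell_n$ otherwise. Suppose that $R_n\le A\rho_n(\ell_n')^\kappa$ for all large $n$, where $0<A\le1$. Take $m$ large and $L=\max\{1,A(2\ell_m')^\kappa\}$.

By (3), the window of Lemma 5.1 lies in $[m,m^2]$, where $\ell_n'\le2\ell_m'$. So $R_n\le L\rho_n$ there. By steadiness and (4), every cube satisfies
$$\int_J(v_{n+1}-v_n)f\le e^{-\ell_m}(2L)^{C_0}.$$
Since $L\le(2\ell_m)^\kappa$, every cube is quiet with $p=\lceil\ell_m/4\rceil$, provided that $\delta_*$ is small. The lemma gives $\Psi(L)\ge c\ell_m$. For small $\delta_*$ this excludes $L=1$, and it then implies $A\ge c$. ∎

### 5.3 Proof of Theorem 3.2b

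We pass from each wavelet level to the next in many small steps. The use of Walsh matrices to flatten a localized basis is classical (Ciesielski 1968). The auxiliary regressors implement a Naimark dilation.

*Wavelets.* Take continuous periodized tensor-product Daubechies wavelets $\psi_{jk}$ with more than $\beta$ vanishing moments. Identify the span $W_j$ of level $j$ with its coefficient space, of dimension $(2^d-1)2^{jd}$. Let $V_j$ be spanned by the constants and the levels below $j$.

In this proof $|x|$ is the largest absolute coordinate of $x$. For $x=\sum x_j$ with $x_j\in W_j$, put $\|x\|_*=\sum2^{jd/2}|x_j|$. The standard bounds (Meyer 1990) are
$$\sum_k|\psi_{jk}|\le C2^{jd/2},\qquad |r_j|\le C2^{-j(\beta+d/2)}\quad(r\in\mathcal H).$$
Thus $\|x\|_\infty\le C\|x\|_*$. Moreover, an orthogonal projection $P$ acting on finitely many levels satisfies
$$P(t,t)^{1/2}=\Big\|\sum_{j,k}\psi_{jk}(t)P\psi_{jk}\Big\|\le C\sum_j2^{jd/2}\max_k\|P\psi_{jk}\|.\tag{6}$$

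*Walsh vectors.* For $B\ge2$ a power of two, let $\omega_1^B,\dots,\omega_B^B$ be the orthonormal Walsh basis of $\mathbb R^B$ in Paley order. Its entries are $\pm B^{-1/2}$. Let $\Pi_s^B$ project onto the first $s$ vectors.

When $s$ is a power of two, $\Pi_s^B$ averages over blocks and has norm one for $|\cdot|$. For general $s$, binary expansion writes $\Pi_s^B$ as a sum of at most $\log_2B$ such operators, conjugated by diagonal sign matrices. Its norm is therefore at most $\log_2B$.

*Parameters.* For $j\ge j_0$, with $j_0$ large, put $\nu_j=\lceil j^22^{j(2\beta+d)}\rceil$ and $\ell=\ell_{\nu_j}=O(j)$. If $\beta\ge d$, put $M=Q=1$. If $\beta<d$, let $M$ be the least power of two not below $\ell$, and put
$$q=\lceil3\beta^{-1}\log_2M\rceil,\qquad Q=2^{qd}.$$
Let $B$ be the least power of two not below $C_2Qe^\ell$, with $C_2$ chosen below. These parameters are nondecreasing in $j$. By (3),
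$$\log B\le C\ell,\qquad BM^2Q=o(2^{jd}).\tag{7}$$

*The coarse chain.* We construct spaces $U^{(j)}\supset V_j$ and an increasing chain of at most $M^2+1$ steps from $U^{(j)}$ to $U^{(j+1)}$. Write $\Delta$ for the difference between consecutive projections in this chain. We require the following.

(i) Every space in the chain has maximal bias at most $C2^{-j\beta}$ and variance function at most $CM2^{jd}$.

(ii) $\|\Delta r\|_*\le C2^{-j\beta}/M$ for $r\in\mathcal H$.

(iii) $\Delta$ acts on $W_j$ if $\beta\ge d$, and on $W_j\oplus W_{j+q}$ otherwise. After relabeling the wavelets within each level, it has the form $I_B\otimes\Delta'$.

If $\beta\ge d$, the single step from $V_j$ to $V_{j+1}$ suffices.

Let $\beta<d$. Identify $W_{j+q}$ with $W_j\otimes\mathbb R^Q$ by relabeling coordinates, and set
$$A_j=W_j\otimes\operatorname{span}(\omega_1^Q,\dots,\omega_M^Q),\qquad U^{(j)}=V_j+\sum_{j_0\le i<j}A_i.$$
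The $A_i$ lie in distinct levels, and their projections have norm one for $|\cdot|$. So $U^{(j)}$ has bias at most $C2^{-j\beta}$. The projection onto $A_j$ has diagonal entries $M/Q$, so by (6) its variance function is at most $CM2^{jd}$. Summing over levels proves the variance bound in (i).

By (7), we can write $W_j=\mathbb R^M\otimes X$ with $X=\mathbb R^B\otimes F$, in such a way that
$$U^{(j+1)}\ominus U^{(j)}=(\mathbb R^M\otimes X')\oplus A_j,\qquad X'=\mathbb R^B\otimes F'.$$
Indeed, if some $A_i$ lies in $W_j$, take the factors $\mathbb R^M\otimes\mathbb R^B$ out of the tensor factor $W_i$. Otherwise take $F'=F$. In both cases the projection onto $X'$ has norm at most 2 for $|\cdot|$.

Let $e_k$ be the coordinate vectors of $\mathbb R^M$, and put $\bar\omega=M^{-1}\sum_{i\le M}\omega_i^Q$. For $1\le k,i\le M$ and $x\in X'$, define
$$\Phi_{ki}x=M^{-1/2}e_k\otimes x\ \oplus\ \omega_k^M\otimes x\otimes(\omega_i^Q-\bar\omega).$$
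The vectors $\omega_i^Q-\bar\omega$ have Gram matrix $I-M^{-1}\mathbf 1\mathbf 1^T$. Hence the $\Phi_{ki}$ are isometries with mutually orthogonal ranges. Also
$$\sum_i\Phi_{ki}x=M^{1/2}e_k\otimes x.\tag{8}$$
Take the steps $\Delta_{ki}=\Phi_{ki}\Phi_{ki}^*$ in lexicographic order. By (8), what remains to be added is a subspace of $A_j$. Add it in one last step $\Delta_*$.

Since $2^{q\beta}\ge M^3$, the definitions give
$$\|\Phi_{ki}x\|_*\le CM^{-1/2}2^{jd/2}|x|,\qquad|\Phi_{ki}^*r_j|\le CM^{-1/2}2^{-j(\beta+d/2)},$$
$$|\Phi_{ki}^*r_{j+q}|\le C(MQ)^{1/2}|r_{j+q}|\le CM^{-5/2}2^{-j(\beta+d/2)}.$$
Consequently,
$$\|\Delta_{ki}r_j\|_*\le C2^{-j\beta}M^{-1},\qquad\|\Delta_{ki}r_{j+q}\|_*\le C2^{-j\beta}M^{-3}.\tag{9}$$
This proves (ii) for $\Delta_{ki}$. It also proves (ii) for $\Delta_*$, because $\Delta_*r$ is the projection of $r_{j+q}$ onto $A_j$ minus $\sum_{k,i}\Delta_{ki}r_{j+q}$.

For the bias in (i), consider an initial sum of the $\Delta_{ki}$. By (8), the completed values of $k$ together project $r_j$ onto the corresponding spaces $e_k\otimes X'$. This contributes at most $C2^{-j\beta}$ in $\|\cdot\|_*$. By (9), so do the at most $M$ remaining terms acting on $r_j$, and the at most $M^2$ terms acting on $r_{j+q}$.

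Finally, (iii) holds because all these maps act as the identity on the factor $\mathbb R^B$.

*The fine chain.* Subdivide each coarse step by means of the projections $\Pi_s^B\otimes\Delta'$, $s=1,\dots,B$. By (i), (ii), and (7), every resulting space has bias at most
$$C2^{-j\beta}(1+\ell/M).$$
Each fine step is dominated by $\omega_s^B(\omega_s^B)^T\otimes I$, whose diagonal entries are $1/B$. By (6), it increases the variance function by at most $CQ2^{jd}/B$. The variance function is at least $c2^{jd}$, by (2) applied to $V_j$. For large $C_2$, the relative increase is therefore at most $e^{-\ell}$.

*The schedule.* Put $n_j=\lceil\ell^{-2}2^{j(2\beta+d)}\rceil$ if $\beta\ge d$, and $n_j=\lceil\ell\,2^{j(2\beta+d)}\rceil$ otherwise. By (3), $\ell$ at most doubles from one $j$ to the next. Hence $3/2\le n_{j+1}/n_j\le C$ for large $j$.

Starting from $U_{n_j}=U^{(j)}$, take one fine step per observation, and then stay at $U^{(j+1)}$ until $n_{j+1}$. By (7) there is enough time. For $n<n_{j_0}$, take $U_n=V_{j_0}$.

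For $n_j\le n\le n_{j+1}$ we have $n\le\nu_j\le n^2$, so that $\ell_n\le\ell\le2\ell_n$. The sieve is therefore $(\delta_n)$-steady. Its risk is at most $C\ell^22^{-2j\beta}$ if $\beta\ge d$, and at most $C2^{-2j\beta}$ otherwise. Each bound is at most $C\rho_n\ell_n^\kappa$. ∎

### 5.4 Proof of Theorem 3.3

Here constants may depend on the sieve, $|\cdot|$ is the Euclidean norm, and $D=\sup D_n$. Suppose that the conclusion fails for $\gamma=1+1/i$, for every $i\ge1$. For each $i$, a countable decomposition gives a set $G$ of positive measure such that
$$\sup_Gv_n\le(1+1/i)\inf_Gv_n\quad\text{for all large }n.\tag{10}$$

*Local coordinates.* Choose an interior density point $t_0$ of $G$. Let $J_j$ be the cube of side $2^{-j}$ centered at $t_0$, and put $n_j=\lfloor2^{j(2\beta+d)}\rfloor$.

Within $U_{n_j}$, take an orthonormal basis of the orthogonal complement of the functions vanishing on $J_j$. It has at most $D$ elements. Multiply them by $2^{-jd/2}$ and pad with zeros to obtain $u_j:J_j\to\mathbb R^D$. Then
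$$|u_j|^2=2^{-jd}v_{n_j}\le C\quad\text{on }J_j.$$
Every $g\in U_{n_j}$ equals $\alpha\cdot u_j$ on $J_j$ for some $|\alpha|\le2^{jd/2}\|g\|$. By nestedness, $u_j=T_ju_{j+1}$ on $J_{j+1}$ for a matrix $T_j$ of norm at most $C$.

Let $y_j(t)$ be the first coordinate of $2^j(t-t_0)$. Let $\mu_j$ be the law of $(u_j(t),y_j(t))$ for $t$ uniform on $J_j$. These objects have the following properties.

(a) $\|T_j\|\le C$, and under $\mu_j$ we have $|u|\le C$, with $y$ uniform on $[-1/2,1/2]$.

(b) The image of $\mu_{j+1}$ under $(u,y)\mapsto(T_ju,y/2)$ is at most $2^d\mu_j$.

(c) For $1\le A\le2^{j-2}$ there is $\alpha$ such that
$$|\alpha|\le CA^{1+d/2},\qquad\int(y-\alpha\cdot u)^2d\mu_j\le CA^{2-2\beta}.$$

Only (c) needs proof. Fix a smooth $\chi$ that is supported in $[-1,1]^d$ and equals the first coordinate on $[-1/2,1/2]^d$. Let $g$ be the periodization of $A\chi(2^j(t-t_0)/A)$. It equals $y_j$ on $J_j$ and has Hölder norm at most $CA^{1-\beta}2^{j\beta}$. Also $\|g\|\le CA^{1+d/2}2^{-jd/2}$. By rate optimality, $E_{n_j}g$ supplies the required $\alpha$.

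*Passage to a limit.* By (10) and the choice of $t_0$, there is $j_i\ge i$ such that the variance of $|u|^2$ under $\mu_j$ is at most $C/i^2$ for all $j\ge j_i$. Let $i\to\infty$ and take a limit point of the sequences $(\mu_{j_i+j},T_{j_i+j})_{j\ge0}$. We use the product topology, with weak convergence of measures.

Conditions (a), (b), and (c) for fixed $A$ are closed. So the limit lies in the set $\mathcal X$ of sequences that satisfy (a), (b), and (c) for every $A\ge1$, and for which $|u|$ is almost surely constant under each $\mu_j$. This set is compact, metrizable, and mapped into itself by the shift.

Birkhoff's recurrence theorem states that a continuous self-map of a nonempty compact metric space has a recurrent point (Furstenberg 1981). From now on, let $(\mu_j,T_j)$ be a recurrent point of $\mathcal X$.

*The contradiction.* Since $\beta>1$, (c) puts $y$ in the $L^2(\mu_j)$ closure of the linear forms in $u$. That space is finite dimensional, so $y=\alpha_j\cdot u$ on the support of $\mu_j$, where
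$$\alpha_j=\Gamma_j^+\int yu\,d\mu_j,\qquad\Gamma_j=\int uu^Td\mu_j,$$
and $+$ denotes the Moore–Penrose inverse.

Choose $j_*$ to maximize the rank of $\Gamma_j$. By recurrence, $\mu_j\to\mu_{j_*}$ along some sequence $j\to\infty$. Rank is lower semicontinuous, so along this sequence it eventually equals that of $\Gamma_{j_*}$. The Moore–Penrose inverse is continuous at constant rank. Hence $\alpha_j$ is bounded along this sequence.

Let $S_j$ be the support of the $u$-marginal of $\mu_j$. It lies on a sphere of radius at most $C$ about the origin. By (b), $T_jS_{j+1}\subset S_j$ and $\alpha_{j+1}\cdot u=2\alpha_j\cdot T_ju$ on $S_{j+1}$. By (a), $\alpha_j$ is not orthogonal to $S_j$. Lemma A.2 now gives $|\alpha_j|\to\infty$, a contradiction. ∎

### 5.5 Proof of Theorem 3.4

*Part a.* We use the construction of Meyer (1990), but with a transition that is not monotone. Let $\zeta$ be smooth and odd, with $\zeta(x)=\pi/4$ for $x\ge\pi/4$. Define the Fourier transform of $\varphi$ by
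$$\hat\varphi(\xi)=\cos\{\pi/4+\zeta(|\xi|-\pi)\}.$$
It equals 1 for $|\xi|\le3\pi/4$, vanishes for $|\xi|\ge5\pi/4$, and satisfies $\sum_k\hat\varphi(\xi+2\pi k)^2=1$. Also $\hat\varphi(2\xi)=H(\xi)\hat\varphi(\xi)$, where $H$ is the $2\pi$-periodic extension of $\hat\varphi(2\xi)$ from $[-\pi,\pi]$. So $\varphi$ is a real, even, orthonormal scaling function of Schwartz class.

The $k$th Fourier coefficient of $w^2$ is $(2\pi)^{-1}\int\hat\varphi(\xi)\hat\varphi(2\pi k-\xi)\,d\xi$. This is 1 for $k=0$ and 0 for $|k|\ge2$. For $k=\pm1$ it equals
$$\frac1{2\pi}\int_0^{\pi/4}\cos2\zeta(x)\,dx.$$
The integral is positive if $|\zeta|\le\pi/4$. It is negative if $\zeta=\pi/2$ on more than half of $[0,\pi/4]$. A suitable convex combination of two such choices makes it zero.

*Part b.* We approximate this $\varphi$ by a nonstationary multiresolution analysis in the sense of Cohen and Dyn (1996). Take an even $N>\beta$ with $N\log_2(2/1.9)\ge2$, and write $H(\xi)=\cos^N(\xi/2)p(\xi)$. Since $H$ vanishes for $5\pi/8\le|\xi|\le\pi$, the function $p$ is smooth and
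$$\|p\|_\infty\le\{\cos(5\pi/16)\}^{-N}<1.9^N.$$

Let $L_j\uparrow\infty$ be integers with $L_{j+1}\le L_j+1$. For large $j$, let $p_j$ be the Fourier partial sum of $p$ of degree $L_j$, normalized by $p_j(0)=1$. Then $p_j\to p$ uniformly, with all derivatives. Define
$$\hat\varphi_j(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^N\prod_{i\ge1}p_{j+i}(2^{-i}\xi).$$
The function $\varphi_j$ is supported in $|x|\le N/2+L_j+2$. It is a finite linear combination of the functions $\varphi_{j+1}(2\cdot-k)$.

For large $j$, each factor in the product is bounded by $1.9^N$ and by $1+C2^{-i}|\xi|$. Its $s$th derivative is $O(2^{-is})$. Leibniz's rule therefore gives $|\hat\varphi_j^{(s)}(\xi)|\le C_s(1+|\xi|)^{-2}$ for every $s$. Thus the $\varphi_j$ decay faster than any power, uniformly in $j$. Also $\hat\varphi_j\to\hat\varphi$ pointwise, so $\varphi_j\to\varphi$ uniformly by dominated convergence.

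It follows that the Gram sequences of the integer translates of $\varphi_j$ converge to the unit in every polynomially weighted convolution algebra $\ell^1$. By Neumann series, so do their inverses. The kernels $K_j$ and $K$ projecting onto the translates of $\varphi_j$ and $\varphi$ therefore satisfy
$$\sup_{x,y}(1+|x-y|)^s|K_j(x,y)-K(x,y)|\to0\quad\text{for every }s.\tag{11}$$
We have $\hat\varphi_j(0)=1$, and $\hat\varphi_j$ vanishes to order $N$ at the other multiples of $2\pi$. These are the conditions of Strang and Fix (1973), so $K_j$ reproduces polynomials of degree below $N$.

Put $j=\lfloor\log_2(1/h_n)\rfloor$. For large $n$, let $U_n$ be spanned by the periodized tensor products of the functions $\varphi_j(2^j\cdot-k)$; for small $n$, take $U_n=\{0\}$. These spaces are nested. Their kernels are the periodized tensor products of $2^jK_j(2^j\cdot,2^j\cdot)$.

Taylor's formula and (11) give $b_n=O(2^{-j\beta})$. Since $K(x,x)=1$, (11) also gives $2^{-jd}v_n\to1$ uniformly, and integration gives $2^{-jd}\dim U_n\to1$. Finally, $D_n\le(N+2L_j+6)^d$, which is eventually at most $\bar D_n$ if $L_j$ grows slowly enough. ∎

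### 5.6 Proof of Corollary 3.5

Let $\phi$ be the column vector of an orthonormal basis of $U_n$, and put $\hat\Gamma=n^{-1}\sum\phi(X_i)\phi(X_i)^T$. The matrix Chernoff inequality (Tropp 2012, thm. 1.1) gives, for $0<\theta<1$,
$$\Pr(\|\hat\Gamma-I\|>\theta)\le2\dim(U_n)\exp\{-\theta^2n/(3\|v_n\|_\infty)\}\to0.$$
When $\hat\Gamma$ is invertible, $Z_n(t)=\sum\pi_i\varepsilon_i$ with $\pi_i=n^{-1}\phi(t)^T\hat\Gamma^{-1}\phi(X_i)$. Hence
$$\sum\pi_i^2=\frac{v_n(t)}n\{1+o_p(1)\},\qquad\frac{\max\pi_i^2}{\sum\pi_i^2}=O_p(\rho_n).$$
The Lindeberg–Feller theorem, applied conditionally on the design, proves part a.

By convergence of types, $c_nZ_n(t)$ can have a nondegenerate limit only if $c_n^2v_n(t)/n$ has a finite positive limit. Parts b and c now follow from Theorems 3.1 and 3.3. ∎

## APPENDIX: AN INEQUALITY OF BOCHKAREV TYPE AND A RIGIDITY LEMMA

**Theorem A.1.** Let $0=P_0\le P_1\le\dots\le P_S$ be orthogonal projections of rank at most $\nu$ in a real Hilbert space. Let $g_1,\dots,g_N$ be vectors, and put $a_s(k,l)=\langle P_sg_k,g_l\rangle$. Suppose that, for an integer $p\ge1$ and all $s\ge1$ and $k$,
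$$\sum_l|a_s(k,l)|\le\lambda,\qquad a_s(k,k)-a_{s-1}(k,k)\le4^{-p}.$$
Then
$$\sum_ka_S(k,k)\le2^{-p}N+\frac{80\lambda\nu}p.$$

*Proof.* Put $\tau_k=a_S(k,k)$ and $\tau=\sum\tau_k$. For $0<x\le\tau_k$, let $s_k(x)$ be the least $s$ with $a_s(k,k)\ge x$. Fix $\theta\ge4^{-p}$ and $\xi\in(0,\theta]$. Give each $k$ its own set of cut points,
$$\mathcal C_k=\{0,S\}\cup\{s_k(\xi+i\theta):i=0,1,\dots,\ \xi+i\theta\le\tau_k\}.$$
These divide $(0,S]$ into a family $\mathcal J_k$ of intervals. For $J=(s,s']$, write $P_J=P_{s'}-P_s$. Since $x\le a_{s_k(x)}(k,k)<x+\theta$, we have $\|P_Jg_k\|^2\le2\theta$ for $J\in\mathcal J_k$.

The positive operator
$$\Sigma=\sum_k\sum_{J\in\mathcal J_k}P_Jg_k\otimes P_Jg_k$$
has trace $\tau$ and rank at most $\nu$. Because $P_JP_{J'}=P_{J\cap J'}$,
$$\frac{\tau^2}\nu\le\operatorname{tr}\Sigma^2=\sum_{k,l}\ \sum_{J\in\mathcal J_k,\,J'\in\mathcal J_l}\langle P_{J\cap J'}g_k,g_l\rangle^2.$$

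A nonempty $J\cap J'$ has the form $(s,s']$, where $s$ and $s'$ are consecutive points of $\mathcal C_k\cup\mathcal C_l$. The corresponding inner product is bounded in absolute value both by $2\theta$ and by $|a_s(k,l)|+|a_{s'}(k,l)|$. Its square is therefore at most
$$4\{\theta\wedge|a_s(k,l)|\}^2+4\{\theta\wedge|a_{s'}(k,l)|\}^2.$$
Each cut point is an endpoint of at most two such intervals. By symmetry in $k$ and $l$,
$$\frac{\tau^2}\nu\le16\sum_k\sum_{s\in\mathcal C_k}\sum_l\{\theta\wedge|a_s(k,l)|\}^2.$$
The sum over $l$ vanishes at $s=0$ and is at most $\theta\lambda$ at $s=S$. Averaging over $\xi$ gives
$$\frac{\tau^2}\nu\le16\theta\lambda N+16\sum_k\int_0^{\tau_k}\sum_l\frac{\{\theta\wedge|a_{s_k(x)}(k,l)|\}^2}\theta\,dx.$$

Now sum over the $p$ values $\theta=2^{-p-1},\dots,2^{-2p}$. For $y\ge0$, the sum of $(\theta\wedge y)^2/\theta$ over all powers of two is at most $4y$. Thus
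$$p\tau^2/\nu\le16\lambda2^{-p}N+64\lambda\tau.$$
If $\tau>2^{-p}N$, this gives $\tau\le80\lambda\nu/p$. ∎

The next lemma is related to the result of Feng and Käenmäki (2018) that compact algebraic surfaces contain no nontrivial self-affine sets. Here the maps may be singular and may change from one scale to the next.

**Lemma A.2.** For $j\ge0$, let $S_j$ be a subset of the sphere $|u|=\varrho_j$ in $\mathbb R^D$, and let $T_j$ be linear with $T_jS_{j+1}\subset S_j$. Suppose that $\alpha_j$ is not orthogonal to $S_j$ and that $\alpha_{j+1}\cdot u=2\alpha_j\cdot T_ju$ for $u\in S_{j+1}$. Then
$$\liminf_{j\to\infty}2^{-j}\varrho_j|\alpha_j|>0.$$

*Proof.* The sets $S_{j,k}=T_j\cdots T_{k-1}S_k\subset S_j$ decrease with $k$, so their spans eventually equal a subspace $L_j$. We have $T_jL_{j+1}=L_j$. Thus $\dim L_j$ is nondecreasing, and it is constant from some index $i$ on. For $j\ge i$, the map $T_i\cdots T_{j-1}:L_j\to L_i$ has an inverse $F_j$.

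For large $k$ we have $S_{i,k}\subset L_i$. Consider the polynomials of degree at most two on $L_i$ that vanish on $S_{i,k}$. They form an increasing sequence of subspaces of a finite-dimensional space, which is constant from some $k_0$ on.

Choose $x\in S_{i,k_0}$ with $\alpha_i\cdot x\ne0$. This is possible because $\alpha_i\cdot T_i\cdots T_{k_0-1}u=2^{i-k_0}\alpha_{k_0}\cdot u$ on $S_{k_0}$.

Fix $j\ge i$, and take $k\ge\max(j,k_0)$ so large that $S_{j,k}\subset L_j$. Then $F_jS_{i,k}=S_{j,k}$. Hence the polynomials
$$|F_ju|^2-\varrho_j^2\qquad\text{and}\qquad\alpha_j\cdot F_ju-2^{j-i}\alpha_i\cdot u$$
vanish on $S_{i,k}$. By the choice of $k_0$, they vanish at $x$. Therefore $\varrho_j|\alpha_j|\ge2^{j-i}|\alpha_i\cdot x|$. ∎
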